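# Almost as Harmless as Dropouts: The Optimal Byzantine Error in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop Byzantine-resilient bilevel algorithms aggregate the upper-level, lower-level and adjoint directions separately, and the error $\varrho$ of each aggregation passes into the hypergradient at first order. We determine how much of this loss is necessary. Let $\omega$ be the largest change in the hypergradient when a small fraction of the honest agents merely drop out. It can vanish while $\varrho$ does not. For problems with smoothness of order $p$, we prove that the smallest hypergradient norm that can be guaranteed with subexponentially many oracle queries is $\Theta(\omega+\varrho^p)$. The term $\varrho^p$ is a computational barrier with no single-level counterpart. For $p=2$ we also give SLORD, a single-loop, polynomial-time, stochastic and decentralized algorithm in which attacks on the lower level have only a second-order effect. With a fixed number of upper-level variables, its error on every instance is within a constant factor of the dropout effect, up to a second-order remainder.

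## 1 Introduction

In decentralized bilevel optimization, a set $\mathcal H$ of $n_h$ honest agents, among $n$ agents in total, communicates over a graph to solve

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=\frac1{n_h}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1{n_h}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

The remaining agents are Byzantine and may send arbitrary messages. The SLBRD method (Anonymous, 2027) tracks $x$, $y^\star(x)$ and an adjoint vector, and applies a robust aggregator to each. Its momentum variant has squared asymptotic error $O(\delta\zeta^2)$ on a fixed graph, where $\delta$ is the Byzantine fraction and $\zeta^2$ is the combined heterogeneity of both levels. This matches the worst-case lower bound of Li et al. (2026).

Three questions remain. *First*, that bound charges the hypergradient for all heterogeneity in the large lower-level model, although most of it may be irrelevant to $x$. Must corruption of the lower level reach the upper level? *Second*, an error of order $\delta\zeta^2$ already occurs in single-level problems. Does nesting give the adversary any additional power? *Third*, SLBRD needs less smoothness than its predecessors. Does smoothness affect robustness?

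This paper answers all three. The results are listed in Table 1.

- We determine the optimal error for every smoothness order $p$. Polynomially many queries give a hypergradient norm $O(\omega+\varrho^p)$ (Theorem 2). Improving this by more than a constant factor takes exponentially many queries, even with one upper-level variable (Theorem 3).
- We propose SLORD, which aggregates the agents' influences on the hypergradient. It runs in polynomial time, keeps the $O(\varepsilon^{-2})$ sample complexity, and squares the effect of lower-level corruption (Theorem 1).
- We show that SLBRD has a first-order error on instances with $\omega=0$ (Proposition 1). The improvement therefore requires a different algorithm.

**Table 1:** Asymptotic value of $\|\nabla\Phi\|^2$. Here $\alpha$ is the effective Byzantine fraction and $\zeta_\Phi^2$ is the variance of the influences. Both $\varrho$ and $\varrho_+$ are $O(\sqrt\alpha\,\zeta+\alpha)$.

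| Method | Network | $p$ | Asymptotic error |
|---|---|---|---|
| Li et al. (2026) | server | 2 | $O(\delta\zeta^2)$ |
| SLBRD-M | fixed graph | 1 | $O(\delta\zeta^2)$ |
| SLBRD(-M), Proposition 1 | complete | any | $\Omega(\varrho_+^2)$ although $\omega=0$ |
| **SLORD**, Corollary 1 | general | 2 | $O(d_x(\omega^2+\varrho_+^4))$ and $O(\alpha\zeta_\Phi^2+\alpha^2\zeta^4+\alpha^4)$ |
| **Polynomially many queries**, Theorem 2 | general | any | $O(\omega^2+\varrho^{2p})$ |
| **Subexponentially many queries**, Theorem 3 | complete | any | $\Omega(\omega^2+\varrho^{2p})$ |

### 1.1 Related Work

**Decentralized bilevel optimization.** Single-loop tracking of the adjoint follows the SOBA framework (Dagréou et al., 2022), decentralized by Kong et al. (2025). Byzantine agents were treated with a server by Abbas et al. (2024), Maralappanavar & Bharath (2025) and Li et al. (2026), and without one in SLBRD.

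Our corrected hypergradient is a Neyman-orthogonal score (Chernozhukov et al., 2018) built from the influence function (Hampel, 1974). The closest use of this idea is by El Khoury et al. (2026), who orthogonalize hypergradients against regression error in conditional-moment problems. That work has no adversary. Here the robust aggregation of the correction is itself under attack.

**Byzantine-resilient decentralized optimization.** Sensitivity to deletions is the classical information-theoretic benchmark. It appears as resilience in Steinhardt et al. (2018) and as redundancy in Liu et al. (2021), who attain it by exchanging entire cost functions and searching over subsets. Theorem 2 uses that selection principle, which goes back to Donoho & Liu (1988). Theorem 3 shows that in bilevel problems the benchmark is out of reach of query-efficient methods. Linearizing deletions through influences follows Broderick et al. (2020).

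Our aggregator builds on centered clipping (Karimireddy et al., 2021) and clipped gossip (He et al., 2022; Gaucher et al., 2025), whose guarantees are stated in terms of the variance. Measuring an attack by its weight times the mixing time follows Yu et al. (2006).

## 2 Preliminaries

**Problem statement.** Communication is synchronous, with weights $w_{ij}=w_{ji}\ge0$ supported on the edges and $\sum_jw_{ij}=1$. Byzantine agents know everything except future samples, and may send different messages to different neighbors. Let $W$ be the honest block of $(w_{ij})$, with each agent's Byzantine weight moved to the diagonal. It is symmetric and doubly stochastic.

**Assumption 1 (Mixing).** *Each honest agent gives total weight at most $\delta>0$ to Byzantine neighbors. Any two rows of $W^\tau$ are within total variation distance $1/4$. The numbers $\delta,\tau$ are known, and $\alpha:=10\delta\tau\le1/8$.*

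If $W$ has spectral gap $1-\lambda$, one may take $\tau=\lceil\log(4\sqrt n)/(1-\lambda)\rceil$. On the complete graph with $w_{ij}=1/n$ and at most $b\le n/80$ Byzantine agents, $\delta=b/n$, $\tau=1$ and $\alpha=10b/n$.

**Dropouts.** For a family $a=(a_i)_{i\in\mathcal H}$ and a probability vector $q$, write $\bar a$ for the mean and $a_q=\sum_iq_ia_i$. Let $\Phi_q$ be the hyperobjective (1) with both averages weighted by $q$. Define

$$\mathcal C=\Big\{c\in[0,1]^{\mathcal H}:\sum_ic_i\le\alpha n_h\Big\},\qquad\mathcal Q=\{q\propto\mathbf 1-c:\ c\in\mathcal C\}.$$

**Definition 1 (Dropout sensitivity).** $\omega(x):=\max_{q\in\mathcal Q}\|\nabla\Phi_q(x)-\nabla\Phi(x)\|$.

**Definition 2 (Tail deviation).** *For a family in a normed space,*

$$\|a\|_\alpha:=\max_{c\in\mathcal C}\frac1{n_h}\sum_ic_i\|a_i\|,\qquad\mathsf T(a):=\|a-\bar a\|_\alpha .$$

For $q\propto\mathbf 1-c$ we have

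$$a_q-\bar a=-\frac{\sum_ic_i(a_i-\bar a)}{n_h-\sum_ic_i}.\tag{2}$$

With $\operatorname{Var}(a)=\frac1{n_h}\sum_i\|a_i-\bar a\|^2$, this identity and Cauchy–Schwarz give

$$\|a_q-\bar a\|\le2\mathsf T(a),\qquad\mathsf T(a)\le\min\big\{\sqrt{\alpha\operatorname{Var}(a)},\ \alpha\operatorname{diam}(a)\big\}.\tag{3}$$

## 3 Methodology

### 3.1 Hypergradient Estimation

For $\theta=(x,y,z)$, define

$$\mathcal L_i(\theta)=f_i(x,y)+\langle z,\nabla_yg_i(x,y)\rangle .$$

Functions without an index are honest averages, and $[\cdot]_x,[\cdot]_y,[\cdot]_z$ denote blocks of rows. The three blocks of $\nabla\mathcal L_i$ are the three directions used by SLBRD. There is a unique $\theta^\star(x)=(x,y^\star(x),z^\star(x))$ with

$$[\nabla\mathcal L(\theta^\star)]_{y,z}=0,\qquad\text{and then}\qquad[\nabla\mathcal L(\theta^\star)]_x=\nabla\Phi(x).\tag{4}$$

Define $\theta_q(x)$ in the same way from $\mathcal L_q$. Let $M^\star(x)=(I;Y^\star;Z^\star)$ be the Jacobian of $\theta^\star$. Differentiating (4) gives

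$$[\nabla^2\mathcal L(\theta^\star)M^\star]_{y,z}=0.\tag{5}$$

The *influence* of agent $i$ is

$$\psi_i(x):=M^\star(x)^\top\nabla\mathcal L_i(\theta^\star(x))\in\mathbb R^{d_x}.$$

By (4), the influences average to $\nabla\Phi(x)$. By (5), their average is insensitive at first order to errors in $y$ and $z$.

Let $\mathcal U=\{\theta:\|z\|\le L/\mu\}$, with $L,\mu$ as in Section 4.1. The first-order scale of an attack is measured by

$$\varrho:=\sup_{\theta\in\mathcal U}\max_{q\in\mathcal Q}\|\nabla\mathcal L_q(\theta)-\nabla\mathcal L(\theta)\|,\qquad\varrho_+:=\sup_{\theta\in\mathcal U}\max_{j\in\{1,2\}}\mathsf T\big((\nabla^j\mathcal L_i(\theta))_i\big).$$

Thus $\varrho$ is the dropout sensitivity of the three directions, and $\varrho\le2\varrho_+$. Matrices and tensors carry the operator norm.

### 3.2 The Proposed Algorithm

We first build an aggregator whose error is the tail deviation. It works in any normed space. Write $\operatorname{clip}(v,r)=v\min\{1,r/\|v\|\}$.

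**$\mathsf{Gossip}(a;D,\nu)$.** Set $v_i=a_i$. For each $D'=2^{-j}D$ with $0\le j<\lceil\log_2(1/\nu)\rceil$, run $\tau$ rounds of

$$v_i\leftarrow v_i+\sum_lw_{il}\operatorname{clip}(v_l-v_i,2D').$$

**$\mathsf{RAvg}(a;D,\beta)$.** Let $S=\lceil\log_2(2D/\beta)\rceil$, $\nu=\min\{\alpha/10,\beta/(300SD)\}$ and $r_\ell=2^\ell\beta/8$. Let $\Lambda$ be the first index with $r_\Lambda\ge3D$. Set $\hat a=\mathsf{Gossip}(a;D,\nu)$ and repeat $S$ times:

1. Split the residual $\xi_i=a_i-\hat a_i$ into layers $\xi_i^\ell=\operatorname{clip}(\xi_i,r_{\ell+1})-\operatorname{clip}(\xi_i,r_\ell)$, for $0\le\ell<\Lambda$.
2. Compute $v^\ell=\mathsf{Gossip}(\xi^\ell;2r_\ell,\nu)$ for all $\ell$ in parallel.
3. Update $\hat a_i\leftarrow\hat a_i+\sum_\ell\big(v_i^\ell-\operatorname{clip}(v_i^\ell,\alpha r_\ell)\big)$.

Step 3 shrinks each layer by the amount the adversary could have injected into it. A layer that few honest agents occupy therefore contributes little error.

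**Algorithm 1: SLORD (Single-Loop Orthogonalized Resilient Decentralized method).** Start from common $x^0,y^0$ and $z^0=0$, $Y^0=Z^0=0$. In each of $K$ iterations, agent $i$ sets $M_i=(I;Y_i;Z_i)$ and averages $B$ samples into estimates $G_i$ of $\nabla\mathcal L_i(\theta_i)$ and $H_i$ of $\nabla^2\mathcal L_i(\theta_i)$. It then updates simultaneously:

$$\begin{aligned}
x_i&\leftarrow\mathsf{RAvg}\big(x_i-\eta M_i^\top G_i\big),\\
y_i&\leftarrow\mathsf{RAvg}\big(y_i-[G_i]_z/L\big),\\
z_i&\leftarrow\operatorname{clip}\big(\mathsf{RAvg}(z_i-[G_i]_y/L),\,L/\mu\big),\\
Y_i&\leftarrow\operatorname{clip}\big(\mathsf{RAvg}(Y_i-[H_iM_i]_z/L),\,R\big),\\
Z_i&\leftarrow\operatorname{clip}\big(\mathsf{RAvg}(Z_i-[H_iM_i]_y/L),\,R\big).
\end{aligned}$$

The matrix $H_i$ enters only through $d_x$ Hessian-vector products, and nothing is inverted.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 2 (Smoothness of order $p$).** *For $i\in\mathcal H$, the derivatives of $f_i$ of orders $1,\dots,p$ and of $g_i$ of orders $1,\dots,p+1$ are $L$-Lipschitz, and $\|\nabla_yf_i(x,y^\star(x))\|\le L$ for all $x$.*

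SLBRD assumes $p=1$. Dagréou et al. (2022) and Li et al. (2026) assume $p=2$.

**Assumption 3 (Strong convexity and initial gap).** *Each honest $g_i(x,\cdot)$ is $\mu$-strongly convex, and $1+\Phi(x^0)-\inf\Phi+\|y^0-y^\star(x^0)\|^2\le\Delta_0$.*

**Assumption 4 (Noise).** *On $\mathcal U$, samples of $(\nabla\mathcal L_i,\nabla^2\mathcal L_i)$ are unbiased and independent. In Frobenius norm their error has second moment at most $\sigma^2$ and is bounded by $\bar\sigma$.*

**Assumption 5 (Heterogeneity).** *On $\mathcal U$, $\operatorname{Var}((\nabla\mathcal L_i)_i)\le\zeta^2$.*

Throughout, $C$ denotes constants that depend only on $L,\mu,p$. The heterogeneity assumption of SLBRD implies Assumption 5 with $\zeta^2\le C(\zeta_f^2+\zeta_g^2)$. For $p\ge2$, (3) gives

$$\varrho_+\le\sqrt\alpha\,\zeta+C\alpha.\tag{6}$$

### 4.2 Convergence Results

**Theorem 1 (Convergence of SLORD).** *Let Assumptions 1–5 hold with $p=2$. Set $\Gamma=1+\sqrt n\,\zeta+\bar\sigma$, $\beta=1/(\Gamma\sqrt K)$ and $D=C(\Gamma+\sqrt{\Delta_0})$. For suitable $\eta,R$ depending only on $L,\mu$, the iterates $x^k$ of every honest agent satisfy*

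$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x^k)\|^2\le\underbrace{\frac{C\Delta_0}K+C\Big(\alpha+\frac1{n_h}\Big)\frac{\sigma^2}B}_{\text{vanishing terms}}+\underbrace{\frac{128}K\sum_{k<K}\mathbb E\,\mathsf T(\psi(x^k))^2}_{\text{first-order error}}+\underbrace{C\varrho_+^4}_{\text{remainder}}.$$

*The honest copies of $x^k$ agree within $\beta$. Each iteration uses $O(\tau\log^2(D/(\alpha\beta)))$ communication rounds.*

**Remark 1 (Complexity and breakdown).** The vanishing terms fall below $\varepsilon$ after $O(\varepsilon^{-1}+(\alpha+1/n_h)\sigma^2\varepsilon^{-2})$ samples per agent. Neither the constant $128$ nor the admissible $\delta$ depends on the condition number. We need $\delta\lesssim1/\tau$, whereas the proof for SLBRD needs $\delta\lesssim(1-\lambda)^2$. Our condition is weaker on poorly connected graphs such as rings, and stronger by a factor $\log n$ on bounded-degree expanders.

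**Corollary 1 (Asymptotic error of SLORD).** *Let $\zeta_\Phi^2=\sup_x\operatorname{Var}(\psi(x))$. The sum of the last two terms in Theorem 1 is bounded by each of*

$$\frac{2304\,d_x}K\sum_{k<K}\mathbb E\,\omega(x^k)^2+Cd_x\varrho_+^4\qquad\text{and}\qquad128\,\alpha\zeta_\Phi^2+C(\alpha^2\zeta^4+\alpha^4).$$

**Remark 2 (Size of the gain).** Always $\zeta_\Phi\le C\zeta$, so the corollary is consistent with the worst-case bound of Li et al. (2026). However, $\psi_i$ sees only $d_x$ directions of the $(d_x+2d_y)$-dimensional vector $\nabla\mathcal L_i$. If the covariance of these vectors across agents has operator norm at most $\zeta^2/r$, then $\zeta_\Phi^2\le Cd_x\zeta^2/r$.

We now allow any smoothness order and count *queries*. A query returns the exact value and all existing derivatives of $f_i,g_i$ at one point. Given numbers $0\le\omega\le\varrho\le1$ with $\varrho>0$, let $\mathcal F_p(\omega,\varrho)$ be the class of instances satisfying Assumptions 2–3 whose two dropout sensitivities are at most $\omega$ (for all $x$) and $\varrho$.

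**Theorem 2 (Every smoothness order).** *Let $p\ge1$ and $K=\lceil\Delta_0\varrho^{-2p}\rceil$. Under Assumption 1 there is a decentralized algorithm, using $CK\log(2K)$ queries per agent, such that on $\mathcal F_p(\omega,\varrho)$ the honest iterates agree within $\varrho^p$ and satisfy*

$$\frac1K\sum_{k<K}\|\nabla\Phi(x^k)\|^2\le C(\omega^2+\varrho^{2p}).$$

This algorithm is efficient in queries and rounds. We claim no polynomial bound on its local computation or message length.

### 4.3 Lower Bounds

A *$Q$-query algorithm* is any randomized protocol that accesses the losses only through queries, and makes at most $Q$ in total whenever all agents follow it. Its communication and computation are unlimited.

**Theorem 3 (Exponential barrier).** *Consider the complete graph with $n\ge80b$, and let $m$ divide $b$. For every $p\ge1$ and every $Q$-query algorithm with $Q\le\frac12e^{m/20000}$, there are an instance in $\mathcal F_p(\omega,\varrho)$ and an honest agent whose output satisfies*

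$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c_p(\omega^2+\varrho^{2p}),$$

*where $c_p>0$ depends only on $p$. The instance has $d_x=1$, $d_y\le12m$, $L=2$, $\mu=1$ and $\Delta_0=3$. When $\omega=0$, it also satisfies $\alpha\zeta^2\le2m\varrho^2$.*

**Remark 3 (The optimal error).** Take $m=b$. For every budget between $CnK\log(2K)$ and $\frac12e^{b/20000}$, Theorems 2 and 3 identify the minimax error as $\Theta(\omega^2+\varrho^{2p})$. Taking $p=2$ and $m\asymp\log Q$ shows that the term $\alpha^2\zeta^4$ of SLORD is necessary up to a factor $\log^2Q$. Taking $p=1$ shows that under the smoothness assumed by SLBRD, no query-efficient method avoids a first-order error.

**Remark 4 (The cost of nesting).** In a single-level problem, Lemma 7 applied to the gradients estimates $\nabla\Phi(x)$ within $2\omega$ using one query per agent. In a bilevel problem it does the same if agents can exchange their entire functions. The term $\varrho^p$ is thus exactly the cost of having a lower level under a query budget.

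**Proposition 1 (Separate aggregation is first order).** *Consider the complete graph with $b\mid n$ and $n\ge80b$. Let the scalar aggregator be symmetric and affine equivariant, with output in the range of its inputs, as the median and the usual trimmed mean are. For every $t\in(0,1]$ there is a smooth instance with $\omega\equiv0$ and $\varrho_+\le2\alpha t$, and an attack, with the following property. If SLBRD or SLBRD-M converges from a common starting point, its limit satisfies $|\nabla\Phi(x)|\ge\alpha t/20$.*

The smoothness constants of these instances do not depend on $t$ or $\alpha$. On them, SLORD reaches a hypergradient norm $O(\alpha^2t^2)$.

## 5 Conclusion

In bilevel optimization, Byzantine agents cause the damage of dropouts plus a remainder $\varrho^p$, and no query-efficient method removes that remainder. SLORD achieves a second-order remainder in polynomial time, at the cost of communicating $d_y\times d_x$ matrices. Whether vector messages suffice, and whether orders $p\ge3$ can be reached in polynomial time, remain open.

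# Appendix

## A Notations and Technical Lemmas

**Notation convention.** Means, diameters and sums over agents refer to $\mathcal H$. The functional $\mathsf T$ is a seminorm that vanishes on constant families, and $\mathsf T(Pa)\le\|P\|\mathsf T(a)$ for linear maps $P$. If $\pi_a(t)$ is the fraction of agents with $\|a_i\|>t$, then

$$\|a\|_\alpha=\int_0^\infty\min\{\alpha,\pi_a(t)\}\,dt.\tag{7}$$

In every normed space, clipping is 2-Lipschitz. Moreover,

$$\|v^\star\|\le R/2\quad\Longrightarrow\quad\|\operatorname{clip}(v,R)-v^\star\|\le\|v-v^\star\|.\tag{8}$$

Indeed, suppose $\|v\|>R$. The convex function $t\mapsto\|tv-v^\star\|$ is at most $R/2$ at $0$ and at least $R/2$ at $R/\|v\|$, so it is nondecreasing from that point on.

**Lemma 1 (Regularity).** *Let Assumptions 2–3 hold.*

*(a) On $\{\|z\|\le C\}$, the derivatives of $\mathcal L_i$ of orders $1,\dots,p$ are $C$-Lipschitz.*

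*(b) On that set, $\|\theta-\theta_q(x)\|\le C\|[\nabla\mathcal L_q(\theta)]_{y,z}\|$. In particular, $\|\theta_q(x)-\theta^\star(x)\|\le C\varrho$ for $q\in\mathcal Q$.*

*(c) The maps $\theta^\star$ and $\nabla\Phi$ are $C$-Lipschitz. If $p\ge2$, then $M^\star$ is bounded by $C$ and is $C$-Lipschitz.*

*Proof.* Part (a) follows from the product rule.

For (b), strong convexity gives $\mu\|y-y_q\|\le\|[\nabla\mathcal L_q(\theta)]_z\|$. Also $[\nabla\mathcal L_q(x,y_q,z)]_y=\nabla^2_{yy}g_q(x,y_q)(z-z_q)$, so
$$\mu\|z-z_q\|\le\|[\nabla\mathcal L_q(\theta)]_y\|+C\|y-y_q\|.$$
Assumption 2 gives $\theta^\star\in\mathcal U$, and the choice $\theta=\theta^\star$ proves the second claim.

For (c), apply (b) with uniform weights at $(x',y^\star(x),z^\star(x))$, and use (4). If $p\ge2$, then (5) gives
$$Y^\star=-(\nabla_{yy}^2g)^{-1}\nabla_{yx}^2g,\qquad Z^\star=-(\nabla_{yy}^2g)^{-1}(\nabla_{yx}^2\mathcal L+\nabla_{yy}^2\mathcal L\,Y^\star).$$
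All factors are bounded and Lipschitz. ∎

**Lemma 2 (Gossip).** *If $\operatorname{diam}(a)\le D$ and $\nu\le\alpha/10$, the honest outputs of $\mathsf{Gossip}(a;D,\nu)$ are within $\nu D$ of one another and within $\alpha D/2$ of $\bar a$.*

*Proof.* Suppose a phase starts with diameter at most $D'$. As long as no honest difference is clipped, a round applies $W$ and adds at most $2\delta D'$ in norm at each agent. The accumulated perturbation is then at most $2\delta\tau D'=\alpha D'/5$. Hence the diameter stays below $2D'$, and by induction no honest difference is clipped.

Coupling two rows of $W^\tau$ shows that this matrix contracts diameters by a factor $1/4$. The phase therefore ends with diameter at most $D'/4+2\alpha D'/5\le D'/2$.

Since $W$ preserves the mean, the mean moves by at most $2\alpha D/5$ over all phases. Adding the final diameter $\nu D$ proves the claim. ∎

## B Convergence Analysis: Proof of Theorem 1

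### B.1 Proof Outline

**Aggregation error.** The layered aggregator adapts to the tails of its input.

**Lemma 3.** *If $\operatorname{diam}(a)\le D$ and $\beta\le D$, the honest outputs of $\mathsf{RAvg}$ are within $\beta$ of one another and within $8\mathsf T(a)+\beta$ of $\bar a$.*

**Orthogonality.** Tracking errors change both the mean and the spread of the influences only at second order. Fix $R\ge2\sup_x\|M^\star(x)\|$ with $R\le C$.

**Lemma 4.** *Let $\theta\in\mathcal U$ and $M=(I;Y;Z)$ with $\|Y\|,\|Z\|\le R$. Put $e=\|\theta-\theta^\star(x)\|$, $e'=\|M-M^\star(x)\|$ and $\hat\psi_i=M^\top\nabla\mathcal L_i(\theta)$. Then*

$$\|M^\top\nabla\mathcal L(\theta)-\nabla\Phi(x)\|+\mathsf T(\hat\psi-\psi(x))\le C(e+\varrho_+)\min\{1,e+e'+\varrho_+\}.$$

**Lower-level convergence.** Fix an honest agent. Write $\theta^k,M^k$ for its state and $e_k,e_k'$ for the corresponding errors. Let $E_i^k$ be the sampling error of $(G_i,H_i)$ at iteration $k$. With $\gamma=1-\mu/L$ and $\bar\gamma=(1+\gamma)/2$, define

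$$N_k=\|\bar E^k\|_F+\Big(\frac\alpha{n_h}\sum_i\|E_i^k\|_F^2\Big)^{1/2}+K^{-1/2},\qquad\hat g_k=\frac{x^k-x^{k+1}}\eta,$$

$$u_k=\eta\|\hat g_k\|+N_k,\qquad s_k=\bar\gamma^k\sqrt{\Delta_0}+\sum_{j<k}\bar\gamma^{k-j}u_j.$$

Call an iteration *valid* if all its inputs to $\mathsf{RAvg}$ have diameter at most $D$.

**Lemma 5.** *Let $\eta\le1$ and suppose iterations $0,\dots,k-1$ are valid. Then the inputs at iteration $k$ have diameter at most $C(\Gamma+\beta s_k)$. If iteration $k$ is also valid, then*

$$\|\hat g_k-\nabla\Phi(x^k)\|\le8\mathsf T(\psi(x^k))+C(\varrho_+^2+s_k+N_k/\eta).$$

*The constants do not depend on $\eta$ or $D$.*

**Dropouts.** The influences linearize the effect of dropping agents.

**Lemma 6.** $\mathsf T(\psi(x))\le3\sqrt{d_x}\,(\omega(x)+C\varrho_+^2)$.

### B.2 Proof of Theorem 1 and Corollary 1

For small enough $\eta$, the smoothness of $\Phi$ gives

$$\Phi(x^{j+1})\le\Phi(x^j)-\frac\eta2\|\nabla\Phi(x^j)\|^2-\frac\eta4\|\hat g_j\|^2+\frac\eta2\|\hat g_j-\nabla\Phi(x^j)\|^2.\tag{9}$$

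Young's convolution inequality gives

$$\sum_{j\le k}s_j^2\le C\Delta_0+C\sum_{j<k}\big(\eta^2\|\hat g_j\|^2+N_j^2\big).\tag{10}$$

Suppose iterations $0,\dots,k-1$ are valid. Sum (9), and insert Lemma 5 and (10). Fix $\eta$, depending only on $L,\mu$, small enough that the terms $C\eta^2\|\hat g_j\|^2$ are absorbed. Then, on every sample path,

$$\sum_{j<k}\Big(\|\nabla\Phi(x^j)\|^2+\tfrac14\|\hat g_j\|^2\Big)\le128\sum_{j<k}\mathsf T(\psi(x^j))^2+C\Big(\Delta_0+k\varrho_+^4+\sum_{j<k}N_j^2\Big).\tag{11}$$

Each of $\mathsf T(\psi)$, $\varrho_+$ and $N_j$ is at most $C\Gamma$. So (10) and (11) give $s_k^2\le C(\Delta_0+K\Gamma^4)$, and hence $\beta s_k\le C(\sqrt{\Delta_0}+\Gamma)$. By Lemma 5, iteration $k$ is valid when the constant in $D$ is large enough. By induction, (11) holds for $k=K$.

Assumption 4 gives
$$\mathbb EN_j^2\le3\big((1/n_h+\alpha)\sigma^2/B+1/K\big).$$
Taking expectations in (11) proves the bound. Agreement follows from Lemma 3, and the round count from the definition of $\mathsf{RAvg}$.

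The first bound of Corollary 1 follows from Lemma 6. The second follows from (3) and (6). ∎

### B.3 Proof of Supporting Lemmas

**Proof of Lemma 3.** The shrinkage map in step 3 is 3-Lipschitz, and $\sum_{\ell<\Lambda}r_\ell\le r_\Lambda\le6D$. By Lemma 2, at all times
$$\operatorname{diam}(\hat a)\le\nu D+36S\nu D\le\beta/8.$$

Let $E=\max_i\|\hat a_i-\bar a\|$. Initially $E\le D$. Consider a pass that starts with $E\le2D$. Then $\|\xi_i\|\le3D\le r_\Lambda$, so the layers sum to $\xi_i$ up to an error $r_0=\beta/8$.

Let $\bar\xi^\ell$ be the mean of layer $\ell$. Its norm is at most $r_\ell\pi_\xi(r_\ell)$, and Lemma 2 gives $\|v_i^\ell-\bar\xi^\ell\|\le\alpha r_\ell$. After shrinkage, the estimate is within $2\alpha r_\ell$ of $\bar\xi^\ell$, and its norm is at most $\|\bar\xi^\ell\|$. Its error is therefore at most

$$2r_\ell\min\{\alpha,\pi_\xi(r_\ell)\}\le4\int_{r_\ell/2}^{r_\ell}\min\{\alpha,\pi_\xi(t)\}\,dt.$$

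By (7), these errors sum to at most $4\|\xi\|_\alpha\le4\mathsf T(a)+4\alpha E$. Adding $r_0$ and $\operatorname{diam}(\hat a)$, and using $\alpha\le1/8$, the new error satisfies

$$E^+\le E/2+4\mathsf T(a)+\beta/4.$$

Since $4\mathsf T(a)\le D/2$, the bound $E\le2D$ persists. After $S$ passes, $E\le2^{-S}D+8\mathsf T(a)+\beta/2\le8\mathsf T(a)+\beta$. ∎

**Proof of Lemma 4.** The $x$-block of $\theta-\theta^\star$ is zero, so (5) gives

$$M^{\star\top}\nabla^2\mathcal L(\theta^\star)(\theta-\theta^\star)=0.\tag{12}$$

Taylor's theorem then yields $\|M^{\star\top}\nabla\mathcal L(\theta)-\nabla\Phi\|\le C\min\{e,e^2\}$. The $x$-block of $M-M^\star$ is also zero, so (4) gives $\|(M-M^\star)^\top\nabla\mathcal L(\theta)\|\le Cee'$.

For the spread, let $\theta_t=\theta^\star+t(\theta-\theta^\star)$ and write

$$\hat\psi_i-\psi_i=(M-M^\star)^\top\nabla\mathcal L_i(\theta^\star)+M^\top\int_0^1\nabla^2\mathcal L_i(\theta_t)(\theta-\theta^\star)\,dt.$$

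The Hessians are bounded, so $\mathsf T(\hat\psi-\psi)\le e'\varrho_++Ce\min\{1,\varrho_+\}$. Add the three bounds and use $e'\le C$. ∎

**Proof of Lemma 5.** By Lemma 3, after a valid iteration the honest copies of each variable agree within $2\beta$. Define the *ideal input* of agent $i$ by using its exact derivatives at the fixed agent's state $(\theta^k,M^k)$.

Each actual input is the sum of three terms: the ideal input, a common bounded linear image of $E_i^k$, and a discrepancy due to disagreement. The discrepancy is at most $C\beta\Gamma$ in the last four updates. In the $x$-update it is at most $C\beta(\Gamma+\eta e_k)$, because $M_i-M^k$ has zero $x$-block and $\|[G_i]_{y,z}\|\le C(\Gamma+e_k)$.

Assumption 5 now bounds all input diameters by $C(\Gamma+\beta e_k)$. In a valid iteration, Lemma 3 and (3) show that each output differs from the mean ideal input by at most

$$8\mathsf T(\text{ideal inputs})+CN_k,\tag{13}$$

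with an additional $C\eta\beta e_k$ in the $x$-update. In the last four updates, the ideal inputs have $\mathsf T\le C\varrho_+$.

Let $e_y,e_z,e_Y,e_Z$ be the four tracking errors, and let $H=\nabla_{yy}^2g(x,y)$, so that $\|I-H/L\|\le\gamma$. The exact gradient step in $y$ contracts $e_y$ by $\gamma$. For the other three steps, (4), (5) and Lemma 1 give

$$\begin{aligned}
\|[\nabla\mathcal L(\theta)]_y-H(z-z^\star)\|&\le Ce_y,\\
\|[\nabla^2\mathcal L(\theta)M]_z-H(Y-Y^\star)\|&\le C(e_y+e_z),\\
\|[\nabla^2\mathcal L(\theta)M]_y-H(Z-Z^\star)\|&\le C(e_y+e_z+e_Y).
\end{aligned}$$

Clipping does not increase these errors: for $z$ it is a Euclidean projection, and for $Y,Z$ we use (8). In one iteration the targets move by at most $C\eta\|\hat g_k\|$. Hence

$$\begin{aligned}
e_y^{+}&\le\gamma e_y+C(\varrho_++u_k),\\
e_z^{+}&\le\gamma e_z+C(e_y+\varrho_++u_k),\\
e_Y^{+}&\le\gamma e_Y+C(e_y+e_z+\varrho_++u_k),\\
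e_Z^{+}&\le\gamma e_Z+C(e_y+e_z+e_Y+\varrho_++u_k).
\end{aligned}\tag{14}$$

The matrix of this recursion is triangular with diagonal $\gamma$, so its $j$-th power has norm at most $C\bar\gamma^j$. Therefore $e_k+e_k'\le C(\varrho_++s_k)$, which proves the diameter bound.

The right side of Lemma 4 is now at most
$$C(\varrho_++s_k)\min\{1,\varrho_++s_k\}\le C(\varrho_+^2+s_k),$$
as one sees by treating $s_k\le\varrho_+$ and $s_k>\varrho_+$ separately. The ideal inputs of the $x$-update are $x^k-\eta\hat\psi_i$. Apply (13), divide by $\eta$, and use $\beta e_k\le C(N_k+s_k)$. ∎

**Proof of Lemma 6.** Since $\mathsf T(\psi)\le C\varrho_+$, we may assume $\varrho_+\le1$. For $q\in\mathcal Q$, the $y$- and $z$-blocks of $\nabla\mathcal L_q(\theta_q)$ vanish, so $\nabla\Phi_q=M^{\star\top}\nabla\mathcal L_q(\theta_q)$. Lemma 1 gives $\|\theta_q-\theta^\star\|\le C\varrho_+$. By Taylor's theorem, (12) and (3),

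$$\|\nabla\Phi_q-\psi_q\|\le\|M^{\star\top}(\nabla^2\mathcal L_q-\nabla^2\mathcal L)(\theta^\star)(\theta_q-\theta^\star)\|+C\varrho_+^2\le C\varrho_+^2.$$

Put $\omega'=\omega(x)+C\varrho_+^2$. By (2), $\|\frac1{n_h}\sum_ic_i(\psi_i-\bar\psi)\|\le\omega'$ for every $c\in\mathcal C$. Splitting $c$ according to signs gives, for every vector $v$,

$$\frac1{n_h}\sum_ic_i|\langle\psi_i-\bar\psi,v\rangle|\le2\omega'\|v\|.$$

Averaging over a standard Gaussian $v$ yields $\sqrt{2/\pi}\,\mathsf T(\psi)\le2\omega'\sqrt{d_x}$. ∎

## C Convergence Analysis: Proof of Theorem 2

### C.1 Proof Outline

Lemma 2 holds in every norm, so agents can gossip probability distributions. This lets them evaluate any functional that is stable under dropouts. We apply this to the hypergradient of a Taylor model.

All distributions below have finite support. Write $P'\preceq P$ if $(1-\alpha)P'\le P$. Call $P$ *$\epsilon$-stable* for a functional $F$ if $\|F(P')-F(P)\|\le\epsilon$ for all $P'\preceq P$.

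**Lemma 7.** *Let each honest agent hold an object $o_i$, and let $P$ be the empirical distribution of these objects. If agent $i$ knows a functional $F_i$ and an $\epsilon$ such that $P$ is $\epsilon$-stable for $F_i$, then after one call to $\mathsf{Gossip}$ it can determine $F_i(P)$ within $2\epsilon$.*

### C.2 Proof of Theorem 2

Suppose the honest copies $x_i$ agree within $\varrho^p$. One outer iteration has three steps.

**Step 1: localization.** Starting from $(y^0,0)$, run the $y$- and $z$-updates of Algorithm 1 with a different aggregator. While the states agree within $2\varrho^p$, the inputs are $C\varrho$-stable for the mean. Lemma 7 therefore estimates their mean within $C\varrho$. A call to $\mathsf{Gossip}$ with $D=C\varrho$ and small $\nu$ then restores agreement within $\varrho^p$ and keeps the error below $C\varrho$.

The first two lines of (14), which use only $p=1$, now hold with $\varrho$ in place of $\varrho_++u_k$. If the initial error is at most $CK$, then after $C\log(2K)$ updates
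$$\|\theta_i-\theta^\star(x_i)\|\le C\varrho.$$

**Step 2: Taylor models.** Let $o_i$ be the Taylor polynomial of degree $p-1$ of $\nabla\mathcal L_i$ at $\theta_i$. By Lemma 1(b), for a large enough constant the set
$$V_i=\{\theta=(x_i,y,z):\|\theta-\theta_i\|\le C\varrho\}$$
contains $\theta_q(x_i)$ for all $q\in\mathcal Q$. On $V_i$ we have $\|o_j-\nabla\mathcal L_j\|\le C\varrho^p$ for every honest $j$.

Given a distribution $P'$ on polynomial maps, let $o$ be its mean and let $\hat\theta$ minimize $\|[o]_{y,z}\|$ over $V_i$. Define $F_i(P')=[o(\hat\theta)]_x$.

Every $P'\preceq P$ is induced by some $q\in\mathcal Q$. Comparing $\hat\theta$ with $\theta_q(x_i)$ gives $\|[\nabla\mathcal L_q(\hat\theta)]_{y,z}\|\le C\varrho^p$. Lemma 1 then yields

$$\|\hat\theta-\theta_q(x_i)\|\le C\varrho^p,\qquad\|F_i(P')-\nabla\Phi_q(x_i)\|\le C\varrho^p.$$

Thus $P$ is $(\omega+C\varrho^p)$-stable for $F_i$. By Lemma 7, agent $i$ learns $\nabla\Phi(x_i)$ within $2\omega+C\varrho^p$.

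**Step 3: descent.** Each agent takes a gradient step with a small constant step size. A call to $\mathsf{Gossip}$ with $D=C(\omega+\varrho^p)$ restores agreement within $\varrho^p$. Each honest agent has then made a gradient step with gradient error at most $C(\omega+\varrho^p)$. Summing (9) gives

$$\sum_{j<k}\Big(\|\nabla\Phi(x^j)\|^2+\tfrac12\|\hat g_j\|^2\Big)\le C\Delta_0+Ck(\omega+\varrho^p)^2.$$

For $k\le K$ this implies $\|x^k-x^0\|\le CK$, which inductively supplies the initial error bound in Step 1. The case $k=K$ is the theorem. ∎

### C.3 Proof of Lemma 7

Apply Lemma 2 to the point masses at the $o_i$, in the space of finitely supported signed measures with the $\ell_1$ norm, with $D=2$. Agent $i$ obtains $\hat P_i$ with $\|\hat P_i-P\|_1\le\alpha$.

It selects any distribution $\tilde P$ that is $\epsilon$-stable for $F_i$ and within $\alpha$ of $\hat P_i$. One exists, namely $P$. Then $\|\tilde P-P\|_1\le2\alpha$, so the measure $\min\{P,\tilde P\}$ has mass at least $1-\alpha$. Its normalization $P'$ satisfies both $P'\preceq P$ and $P'\preceq\tilde P$. Hence $\|F_i(\tilde P)-F_i(P)\|\le2\epsilon$. ∎

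## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

We bound $\mathbb E|\nabla\Phi(\hat x)|$ from below on two families and use the larger bound. In both families, $x^0=0$, $y^0=0$, and the Byzantine agents follow the protocol on their own data.

**The term $\omega$.** Let $g_i=y^2/2$ and $f_i=x^2/2+a_ix$, with $a_i=n\omega/b$ for $b$ agents and $a_i=0$ otherwise. If everyone is honest, then $\nabla\Phi=x+\omega$. Since $a_q\in[0,\omega/(1-\alpha)]$, both sensitivities are at most $\omega$. If those $b$ agents are Byzantine, then $\nabla\Phi=x$ and both sensitivities vanish. The two executions are identical, so in one of them $\mathbb E|\nabla\Phi(\hat x)|\ge\omega/2$.

**The term $\varrho^p$: lower level.** Put $r=\varrho/200$ and $t=24rn\sqrt m/b$. Let $e_{kl}$, for $k\le m$ and $l\le12$, be an orthonormal basis of $\mathbb R^{12m}$. For each $(k,l)$, a group of $b/m$ agents has $a_i=te_{kl}$. All other agents have $a_i=0$. Let
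$$g_i(x,y)=\tfrac12\|y-a_i\|^2.$$

Draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,12\}$. The $b$ agents in the groups $(k,J_k)$ are Byzantine. Define

$$v=\frac1{\sqrt m}\sum_k\Big(\frac1{12}\sum_le_{kl}-e_{kJ_k}\Big),\qquad\|v\|\le1.$$

Each of the $11b$ honest agents with $a_i\ne0$ has $\langle a_i,v\rangle=t/(12\sqrt m)$. A dropout removes mass at most $10b$, and leaves total mass between $n-11b\ge0.86n$ and $n$. So for every $q\in\mathcal Q$, the lower-level solution $y_q=a_q$ satisfies

$$\langle y_q,v\rangle\ge\frac{bt}{12n\sqrt m}=2r,\qquad\|y_q\|\le\frac{t(b/m)\sqrt{11m}}{0.86n}\le100r.\tag{15}$$

**Upper level.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let

$$\phi(y)=\chi(\langle y,v\rangle)\big(1-\chi(\|y\|^2/10^4)\big).$$

There is $\kappa_p\in(0,1]$, independent of $m$ and $v$, such that all derivatives of $\kappa_p\phi(y)\sin x$ of order at most $p+1$ have norm at most $1$. Draw an independent uniform sign $s$, and give every agent

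$$f(x,y)=\tfrac12x^2+s\kappa_pr^{p+1}\phi(y/r)\sin(x/r).$$

Since $r\le1$, Assumptions 2–3 hold with the stated constants. By (15), $\phi(y_q/r)=1$ for all $q\in\mathcal Q$. Hence

$$\nabla\Phi_q(x)=x+s\kappa_pr^p\cos(x/r)$$

does not depend on $q$, and $\omega(x)\equiv0$.

Only the $z$-block $y-a_i$ of $\nabla\mathcal L_i$ depends on $i$. By (15), its dropout sensitivity is at most $200r=\varrho$. Assumption 5 holds with $\zeta^2=11bt^2/(n-b)$, which gives $\alpha\zeta^2\le2m\varrho^2$.

**Indistinguishability.** Fix $y$ with $\|y\|^2\le20000$, and let $y_k\in\mathbb R^{12}$ be its blocks. The variable $\sqrt m\langle y,v\rangle$ is a sum of independent centered terms, and the $k$-th has range at most $\sqrt2\|y_k\|$. Hoeffding's inequality gives

$$\Pr[\langle y,v\rangle\ge1]\le e^{-m/20000}.$$

So any fixed query lies in the support of $\phi(\cdot/r)$ with probability at most $e^{-m/20000}$.

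Consider the reference execution in which $f$ is replaced by $x^2/2$. It is independent of $(J,s)$. With probability at least $1/2$, none of its $Q$ queries lies in that support. On this event, which is independent of $s$, the true execution coincides with the reference execution.

For every $x$,

$$\sum_{s=\pm1}|x+s\kappa_pr^p\cos(x/r)|=2\max\{|x|,\kappa_pr^p|\cos(x/r)|\}\ge\kappa_pr^p,$$

because $\cos(x/r)\ge1/2$ when $|x|\le r$. An agent with $a_i=0$ is always honest, and its output therefore satisfies $\mathbb E|\nabla\Phi(\hat x)|\ge\kappa_pr^p/4$. The same bound holds for some fixed $(J,s)$. Jensen's inequality completes the proof. ∎

### D.2 Proof of Proposition 1

Let $A(j)$ be the output of the aggregator on $j$ ones and $n-j$ zeros. Since $A(0)=0$ and $A(n)=1$, some $j\le n-b$ satisfies $A(j+b)-A(j)\ge b/n=\delta$.

Among $n-b$ honest agents, give $a_i=t$ to $j$ of them and $a_i=0$ to the rest. Fix a smooth, compactly supported $h$ with $h(y)=y$ on $[0,1]$, and let

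$$f_i=\tfrac12x^2+(h(y)-a_i)\sin x,\qquad g_i=\tfrac12(y-a_i)^2.$$

Then $\Phi_q=x^2/2$ for every $q$, so $\omega\equiv0$. The three directions are

$$\nabla\mathcal L_i=\big(x+(h(y)-a_i)\cos x,\ \ h'(y)\sin x+z,\ \ y-a_i\big),$$

and (3) gives $\varrho_+\le2\alpha t$.

The Byzantine agents imitate an agent with $a_i=t$ when $x$ is aggregated, and an agent with $a_i=0$ otherwise. By symmetry, the honest iterates remain equal. Every message is affine in $a_i$, with or without momentum. By equivariance, the $x$-update is that of a single agent with $a=tA(j+b)$, and the $y$-update is that of a single agent with $a=tA(j)$.

At a limit both directions vanish. Hence $y=tA(j)\in[0,1]$ and
$$x=t\big(A(j+b)-A(j)\big)\cos x.$$
It follows that $|x|\le1$ and $\cos x\ge1/2$. Therefore $|\nabla\Phi(x)|=|x|\ge\delta t/2=\alpha t/20$. ∎
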